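# Stein Estimation with Outlying Means—The Minimax Savings Loss

Claude

*Autonomous unpublished manuscript*

Of $k$ normal means, $k-s$ come from an unknown prior and $s$, at unknown positions, are arbitrary. Efron and Morris asked how the savings of the James-Stein rule can be protected against such outliers. For a centered normal prior of unknown variance, a fixed share of the savings can be guaranteed if and only if $k-s\ge3$. We find the minimax relative savings loss asymptotically when $s\ge1$ and $s/k$ is bounded away from 1. One outlier raises it from $2/k$ to about $(2\log k)/k$. We then let the prior be any log-concave distribution. A single rule dominates the MLE for $k\ge11$ and, for $2\le s\le k/2$, loses only a fraction $O((\log s/s)^{1/3})$ of the savings guaranteed by the best limited translation rule that knows the prior and $s$. The bound is uniform in $k$ and in the prior, and the exponent $1/3$ cannot be improved.

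## 1. THE OUTLIER PROBLEM

Let $x_i|\theta_i\sim N(\theta_i,1)$ independently, $i=1,\dots,k$, $k\ge3$. We judge a rule $\boldsymbol\delta$ by its total savings over the MLE,

$$\mathrm{Sav}=k-E\|\boldsymbol\delta-\boldsymbol\theta\|^2. \tag{1.1}$$

Suppose the $\theta_i$ are independent $N(0,A)$, and put $B=1/(A+1)$. The Bayes rule saves $kB$. Efron and Morris [6] showed that the James-Stein rule gives up the fraction $2/k$ of this for every $A$, and that $2/k$ is the minimax value. In their Section 7 they observed that one large $\theta_i$ destroys the savings, and they left open the problem of guarding against an outlier whose position is unknown.

We work with the following model. There are $m=k-s\ge1$ *regular* means, drawn independently from a prior $G$. The other $s$ means, the *outliers*, have arbitrary values and positions. For $G=N(0,A)$, a statistician who is told $A$ and the positions can save $mB$. We therefore define the relative savings loss and its minimax value by

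$$\mathrm{RSL}=1-\frac{\mathrm{Sav}}{mB},\qquad r(k,s)=\inf_{\boldsymbol\delta}\ \sup_{A,\ \text{outliers}}\mathrm{RSL}. \tag{1.2}$$

A guarantee for all fixed outliers also holds for random outliers independent of the regular means. In particular, savings guaranteed against $s$ outliers are guaranteed against fewer.

Theorem 1 determines $r(k,s)$ asymptotically for $s\ge1$ and $s/k$ bounded away from 1. The value is attained by a rule which does not use $s$ and which dominates the MLE. Theorem 2 gives the asymptotic value for the version described in [6], where the one outlier is itself normal.

Sections 5–7 remove the assumption of a normal prior. If $G$ is known only to be log-concave, no rule can guarantee any share of the Bayes savings. The situation changes once the statistician who knows $G$ must also insure against $s\le k/2$ outliers, by limiting the translation of the Bayes rule. Ignorance of $G$ then costs a fraction of order $s^{-1/3}$ of the savings, up to a factor $(\log s)^{1/3}$. This holds whatever the location, scale and shape of $G$.

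Stein [14] responded to the outlier difficulty with a rule that truncates the data at an order statistic. Dey and Berger [4] studied it under heavy-tailed priors and discussed choosing the truncation point from the data. We know of no earlier determination of (1.2) for $s\ge1$. For known $G$, the relevant ideas are limited translation [5], Huber's least Fisher information [8], and its connection with contaminated priors [1]. Koenker and Gu [11] prove consistency of an empirical rule of this kind. Nonparametric empirical Bayes theory, as in [3, 9], bounds the *difference* from the Bayes risk under moment or support conditions. Such bounds do not control the RSL uniformly, because the savings tend to zero as the prior spreads out.

Below, $C$ and $c$ are positive absolute constants which may change from line to line. For a rule $\mathbf x-\boldsymbol\xi(\mathbf x)$ we use Stein's identity [14],

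$$\mathrm{Sav}=EU,\qquad U=2\,\mathrm{div}\,\boldsymbol\xi-\|\boldsymbol\xi\|^2. \tag{1.3}$$

It holds at each $\boldsymbol\theta$ if $\boldsymbol\xi$ is locally Lipschitz off finitely many subspaces of codimension at least two, and $\|\boldsymbol\xi\|^2$ and $\|\nabla\boldsymbol\xi\|$ have finite expectations.

## 2. UPPER LIMITS ON THE SAVINGS

Write $I(p)=\int\|\nabla p\|^2/p$ for Fisher information. It is convex and homogeneous of degree one in $p$, hence subadditive. The same is true of the contribution from any one coordinate.

*Lemma 1:* If $\boldsymbol\theta/R$ has density $p$, then every rule has $\mathrm{Sav}\le I(p)/R^2$.

*Proof:* By Brown's identity [2], the Bayes savings equal the information of the marginal density of $\mathbf x$. By convexity, convolution does not increase information. ∎

The next lemma says that one outlier can hide among the largest regular means. The device is borrowed from the theory of sparse means [10]. Define

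$$\kappa=\max_{u>0}\ P(\chi^2_3\le u)/u\approx0.214. \tag{2.1}$$

*Lemma 2:* Let $p$ be the density of $n$ independent variables in random order, one having density $h$ and the rest standard normal. As $n\to\infty$,

(i) some $h=N(\mu,1)$ gives $n-I(p)\ge(2-o(1))\log n$;

(ii) some $h=N(0,\tau)$, $\tau\ge1$, gives $n-I(p)\ge(2\kappa-o(1))\log n$.

*Proof:* Put $w=h/\varphi$ and $W=\sum w(\theta_i)$, so that $\nabla\log p=-\boldsymbol\theta+\nabla\log W$. Since $E\,\boldsymbol\theta\cdot\nabla\log p=-n$,

$$I(p)=2n-E\|\boldsymbol\theta\|^2+E\|\nabla\log W\|^2.$$

The conditional probability that coordinate $i$ is the outlier is $\pi_i=w(\theta_i)/W$. Taking expectations with the outlier in position 1, we get

$$n-I(p)=E\theta_1^2-1-E\{\pi_1\,(w'/w)^2(\theta_1)\}. \tag{2.2}$$

Fix a small $\eta>0$ and let $b=(1-\eta)\sqrt{2\log n}$. The number $N$ of regular coordinates exceeding $b$ tends to infinity in probability.

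For (i) take $\mu=(1-2\eta)\sqrt{2\log n}$. Then (2.2) equals $\mu^2E(1-\pi_1)$. The function $w$ is increasing, so $\pi_1\le1/(N+1)$ when $\theta_1\le b$. This event has probability tending to 1.

For (ii) take $\tau=(2\log n)/u$, with $u$ the maximizer in (2.1). Now $w'/w=(1-1/\tau)\theta_1$, and $\pi_1\le1/(N+1)$ when $|\theta_1|\le b$. So (2.2) is at least

$$(1-o(1))E\{\theta_1^2;|\theta_1|\le b\}-1=(1-o(1))\,\tau P(\chi_3^2\le(1-\eta)^2u)-1.$$

In both cases let $\eta\to0$ slowly. ∎

When there are many outliers, fixing their number is nearly the same as contaminating each coordinate independently.

*Lemma 3:* Let $s\ge1$, and let $g_0,g_1,h$ be densities on the line with finite information. Choose $a\in\{0,1\}$ by a fair coin. Draw $m$ variables from $g_a$ and $s$ from $h$, and put them in random order. Call the joint density $p$. Define

$$f_a=\frac{mg_a+sh}{k},\qquad \bar f=\frac{f_0+f_1}2,\qquad \bar I=\frac{I(f_0)+I(f_1)}2.$$

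Let $\Delta$ be the total variation distance between the $m$-fold products of $g_0$ and of $g_1$. Suppose $w=\min_a\int\min(mg_a,sh)>0$. Then, with $\beta=C/\sqrt w$,

$$I(p)\le k\bar I-k(1-\Delta-2\beta)\{\bar I-I(\bar f)\}+\beta\{m\max_aI(g_a)+sI(h)\}. \tag{2.3}$$

*Proof:* Given $a$, let $P_a$ and $Q_a$ be the densities of $(\theta_2,\dots,\theta_k)$ when $\theta_1$ is regular and outlying, respectively. We first show that their total variation distance is at most $\beta$. We may assume $w\ge2$, so that $m,s\ge2$.

There are densities $\nu,g',h'$ with

$$g_a=\frac w{2m}\nu+\Big(1-\frac w{2m}\Big)g',\qquad h=\frac w{2s}\nu+\Big(1-\frac w{2s}\Big)h'.$$

Given the numbers of draws from $g'$ and from $h'$, the laws $P_a$ and $Q_a$ agree. These numbers are independent binomials with variances at least $w/8$. Passing from $P_a$ to $Q_a$ changes each number of trials by one. This moves each binomial law by at most the largest atom of the one with fewer trials, which is $O(w^{-1/2})$.

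Now put $T_a=\min(P_a,Q_a)$ and $T=\min(T_0,T_1)$. Then $\int T_a\ge1-\beta$ and $\int T\ge1-\Delta-2\beta$. Writing functions of $\theta_1$ first,

$$p=\bar fT+\frac12\sum_a\Big\{f_a(T_a-T)+\frac mkg_a(P_a-T_a)+\frac skh(Q_a-T_a)\Big\}.$$

Apply subadditivity to the information in the first coordinate, and multiply by $k$. ∎

## 3. A RULE WHICH CHOOSES ITS OWN TRUNCATION POINT

For $3\le\ell\le k$ let $\mathbf y_\ell$ be $\mathbf x$ with each coordinate cut off in absolute value at the $\ell$th smallest $|x_i|$. Put

$$S_\ell=\|\mathbf y_\ell\|^2,\qquad \boldsymbol\xi_\ell=(\ell-2)\mathbf y_\ell/S_\ell,\qquad \sigma_\ell=(\ell-2)^2/S_\ell.$$

Stein's truncated rule is $\mathbf x-\boldsymbol\xi_\ell$. Differentiation gives, almost everywhere,

$$\mathbf y_\ell\cdot\nabla S_j=2S_j\quad(j\le\ell),\qquad \mathbf y_\ell\cdot\nabla S_j=2\,\mathbf y_\ell\cdot\mathbf y_j\ge2S_\ell\quad(j>\ell). \tag{3.1}$$

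Since $\mathrm{div}\,\mathbf y_\ell=\ell$, this rule has $U=\sigma_\ell$, as shown in [14].

We average these rules with weights determined by their estimated savings, in the spirit of [12]. Let $\gamma=(\log k)^{-1/6}/48$ and $q=\gamma^4k$. With $\ell$ ranging over $\gamma^2k+2\le\ell\le k$, define

$$\boldsymbol\delta^N=\mathbf x-\sum w_\ell\boldsymbol\xi_\ell,\qquad w_\ell=\frac{\tilde\sigma_\ell^{\,q}}{\sum_j\tilde\sigma_j^{\,q}},\qquad \tilde\sigma_\ell=\Big(\frac{\ell-2}{k-2}\Big)^{\gamma}\sigma_\ell. \tag{3.2}$$

*Lemma 4:* The rule $\boldsymbol\delta^N$ satisfies

$$U\ge\exp\{-C(\log k)^{5/6}/k\}\ \max_\ell\tilde\sigma_\ell. \tag{3.3}$$

In particular it dominates the MLE.

*Proof:* Both $\|\boldsymbol\xi\|^2$ and $\|\nabla\boldsymbol\xi\|$ are bounded by a multiple of $1/S_3$, so (1.3) applies. By (3.1) and convexity of the squared norm,

$$U\ge\sum w_\ell\sigma_\ell+2\sum\boldsymbol\xi_\ell\cdot\nabla w_\ell\ge\sum w_\ell\sigma_\ell(1-\nu_\ell),$$

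where

$$\nu_\ell=\frac{4q}{\ell-2}\sum_{j>\ell}w_j\Big(1-\frac{S_\ell}{S_j}\Big)\le4\gamma^2.$$

Put $e_\ell=\log\{(k-2)/(\ell-2)\}$ and $b_\ell=\log(2+k-\ell)$. For $j>\ell$,

$$1-S_\ell/S_j\le\log(S_j/S_\ell)\le3e_\ell+q^{-1}\log(1+w_\ell/w_j).$$

Jensen's inequality gives $\sum_{j>\ell}w_j\log(1+w_\ell/w_j)\le b_\ell$. Therefore

$$-\log(1-\nu_\ell)\le2\nu_\ell\le\gamma e_\ell/2+b_\ell/q.$$

Since $\sum e^{-2b_\ell}<1$, the entropy of the weights is at most $2\sum w_\ell b_\ell$. Hence

$$\sum w_\ell\log\tilde\sigma_\ell\ge\max_\ell\log\tilde\sigma_\ell-\frac2q\sum w_\ell b_\ell.$$

Using $\log\sigma_\ell=\log\tilde\sigma_\ell+\gamma e_\ell$ and Jensen's inequality again,

$$\log U\ge\max_\ell\log\tilde\sigma_\ell+\sum w_\ell\,(\gamma e_\ell/2-3b_\ell/q).$$

With $i=k-\ell$, the expression in parentheses is at least

$$k^{-1}\{\gamma i/2-3\gamma^{-4}\log(2+i)\}\ge-C\gamma^{-5}/k.\qquad∎$$

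## 4. THE MINIMAX VALUE FOR NORMAL PRIORS

For $s\ge1$ define $\lambda>0$ by Huber's equation

$$2\varphi(\lambda)/\lambda-2\Phi(-\lambda)=s/m. \tag{4.1}$$

*Theorem 1:* (a) $r(k,s)<1$ if and only if $k-s\ge3$.

(b) Let $k\to\infty$ with $s\ge1$ and $s/k$ bounded away from 1. Then

$$r(k,s)\sim2\Phi(-\lambda). \tag{4.2}$$

In particular, $r(k,s)\sim(2s/k)\log(k/s)$ if $s/k\to0$. The maximum RSL of $\boldsymbol\delta^N$ is asymptotic to (4.2) along every such sequence.

*Proof of (a):* Let $m\ge3$. Then $S_3$ is at most $k$ times the sum of the regular $x_i^2$. By Jensen's inequality, $\mathbf x-\boldsymbol\xi_3$ saves at least $B/(km)$.

For the converse it suffices to treat $m=2$. Suppose that $\mathrm{Sav}\ge c_0B$ always, with $c_0>0$. Let the outliers be $N(0,R^2)$, and let $A=R^2V$, where $V$ is gamma with shape $1+\eta$, $0<\eta<1$. Let $p$ be the density of the two regular means divided by $R$. Lemma 1 gives, as $R\to\infty$,

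$$c_0/\eta=c_0EV^{-1}\le I(p)+s. \tag{4.3}$$

Write $S$ for the squared length of a draw from $p$, and put $z=\sqrt{2S}$. Given $S$, the density of $V$ is proportional to $v^{\eta-1}e^{-v-S/(2v)}$. In terms of modified Bessel functions,

$$S\,E(V^{-1}|S)=zK_{1-\eta}(z)/K_\eta(z)\le zK_1(z)/K_0(z).$$

Consequently

$$I(p)=E\{V^{-1}S\,E(V^{-1}|S)\}\le\eta^{-1}\tilde E\{zK_1(z)/K_0(z)\},$$

where under $\tilde E$ the shape of $V$ is $\eta$, so that $\tilde Ez^2=4\eta$. The function $zK_1/K_0$ tends to 0 at the origin and is $O(z)$ at infinity. Thus $I(p)=o(1/\eta)$ as $\eta\to0$, contradicting (4.3).

*Proof of (b):* Passing to subsequences, assume $s/k\to\varepsilon\in[0,1)$. Let $z_1,\dots,z_m$ be the regular $x_i$ multiplied by $\sqrt B$. For $\ell\le m$ let $T$ be the $\ell$th smallest $|z_i|$. Since $S_\ell$ is nondecreasing in each $|x_i|$,

$$BS_\ell\le\sum_{i=1}^m\min(z_i^2,T^2)+sT^2 \tag{4.4}$$

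whatever the outliers are.

*If $\varepsilon=0$:* Mills' ratio in (4.1) gives $2\Phi(-\lambda)\sim\lambda^2s/m\sim(2s/k)\log(k/s)$.

Take $\ell=m-s$. The variable $2\Phi(-T)$ is the $(s+1)$th smallest of $m$ uniforms, and it is at most $e^{-T^2/2}$. Hence $ET^2\le2\sum_{i=s+1}^m1/i\le2\log(m/s)$. By (4.4) and Jensen's inequality,

$$E\sigma_\ell\ge\frac{B(m-s-2)^2}{m+2s\log(m/s)}.$$

Lemma 4 now gives $\mathrm{RSL}\le(2+o(1))(s/k)\log(k/s)$ for $\boldsymbol\delta^N$.

For the lower bound form $s$ independent blocks of size $\lfloor k/s\rfloor$, each distributed as in Lemma 2(i). Let any remaining coordinates be standard normal. The joint density has $I(p)\le k-(2-o(1))s\log(k/s)$. Lemma 1 with $A=R^2\to\infty$ gives $r(k,s)\ge1-I(p)/m$, which is the required bound.

*If $\varepsilon>0$:* Let $\lambda$ now denote the limiting root of (4.1), and put $P=1-2\Phi(-\lambda)$. Take $\ell\sim mP$. Then $T\to\lambda$ in probability, and the right side of (4.4), divided by $m$, tends to

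$$E\min(z_1^2,\lambda^2)+\lambda^2\varepsilon/(1-\varepsilon)=P.$$

Lemma 4 and Fatou's lemma give $\mathrm{RSL}\le1-P+o(1)$, uniformly in $A$ and the outliers.

For the lower bound we use Huber's density [8]. It is $f=(1-\varepsilon)\varphi$ on $[-\lambda,\lambda]$, continued continuously by exponential tails of rate $\lambda$. It has $I(f)=(1-\varepsilon)P$. The density $h=\{f-(1-\varepsilon)\varphi\}/\varepsilon$ vanishes quadratically at $\pm\lambda$ and has finite information. Lemma 3 with $g_0=g_1=\varphi$ gives $I(p)\le k\{I(f)+o(1)\}$. Lemma 1 then gives $r(k,s)\ge1-P-o(1)$. ∎

In [6] the single outlier is taken to be $N(0,A_1)$. Such an outlier cannot be aimed at the worst place, and the constant changes.

*Theorem 2:* Let $s=1$, and let the outlier be $N(0,A_1)$ with $A_1\ge A$ unknown. As $k\to\infty$ the minimax RSL is asymptotic to $(2\kappa\log k)/k$, where $2\kappa\approx0.428$. It is attained asymptotically by

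$$\delta_i=\begin{cases}(1-\hat B)x_i,&\hat Bx_i^2\le2\log k,\\ x_i,&\text{otherwise,}\end{cases}\qquad \hat B=\frac k{\sum x_i^2-\max x_i^2}. \tag{4.5}$$

*Proof:* The lower bound follows from Lemmas 1 and 2(ii).

For the upper bound put $\Lambda=2\log k$, $b=\hat B/B$ and $z_i=\sqrt Bx_i$. Let the outlier be $z_1\sim N(0,\tau)$, $\tau\ge1$. Then $k/b$ lies between $\sum_{i>1}z_i^2-\max_{i>1}z_i^2$ and $\sum_{i>1}z_i^2$. The first of these is at least the smaller of the sums over two fixed halves of the regular indices, which controls its negative moments. Thus $E|b-1|^j=O(k^{-j/2})$ for each fixed $j$, uniformly in $\tau$. In particular, the event $|b-1|>1/\Lambda$ has probability smaller than any power of $1/k$, and it contributes $o(1)$ below.

The excess of the risk over the Bayes risk, divided by $B$, is

$$\sum_{i>1}E\big(bz_i1\{bz_i^2\le\Lambda\}-z_i\big)^2+E\big(bz_11\{bz_1^2\le\Lambda\}-z_1/\tau\big)^2.$$

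The sum is at most $O(1)+kE\{z_2^2;z_2^2>\Lambda-1\}=O(\sqrt{\log k})$. In the last term we have $E(z_1/\tau)^2\le1$ and

$$E\{z_1^2;z_1^2\le\Lambda+2\}=\tau P(\chi_3^2\le(\Lambda+2)/\tau)\le\kappa(\Lambda+2).$$

So that term is at most $(\kappa+o(1))\Lambda$. The Bayes savings are at least $mB$, and the result follows. ∎

## 5. A RULE FOR PRIORS OF UNKNOWN SHAPE

If the marginal density of $x_i$ is $f$, with distribution function $F$, the Bayes rule adds $f'/f$ to $x_i$. This is the slope of $f$ plotted against $F$. Feng, Kao, Xu and Samworth [7] showed that the best monotone approximation to $f'/f$ is the slope of the least concave majorant of that plot. We apply a softened majorant to a histogram. The softening gives control of the divergence in (1.3) at almost every $\mathbf x$.

Let $k\ge11$. Divide the ordered observations into $M$ cells as follows. Cell $j$ has *depth* and size

$$d_j=2+\min(j,M+1-j),\qquad n_j=\lceil d_j^2\log d_j\rceil,$$

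where $M$ is as large as possible subject to $\sum n_j\le k-1$. Add the remainder to cell $j^*=\lceil M/2\rceil$. The sequence $n_j$ then rises until $j^*$ and falls afterwards, and $d_j^2\log d_j\le n_j\le5d_j^2\log d_j$.

Put $r_0=1$ and $r_j=r_{j-1}+n_j$. The *knots* are the order statistics $t_j=x_{(r_j)}$, and cell $j$ is $[t_{j-1},t_j]$, of length $L_j$. Define

$$q_j=d_j\log d_j,\qquad \alpha_j=d_j^{-10},\qquad \rho_j=(n_j-1-q_j)/L_j.$$

Also let $\omega_j=\max(n_j,n_{j+1})$ for $j=0,\dots,M$, with $n_0=n_{M+1}=0$.

With $J_0=J_{M+1}=0$, let $J_1,\dots,J_M>0$ minimize the strictly convex function

$$\mathcal E+\sum_{j=1}^M\frac{2\alpha_j}{q_j-2}\,\rho_j^{q_j}J_j^{2-q_j},\qquad \mathcal E=\sum_{j=0}^M\frac{(J_{j+1}-J_j)^2}{\omega_j}. \tag{5.1}$$

Put $c_j=(J_j-J_{j+1})/\omega_j$, and let $\hat\psi$ interpolate linearly between the values $\hat\psi(t_j)=c_j$. The rule is

$$\delta_i^L=x_i-\hat\psi(x_i). \tag{5.2}$$

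*Theorem 3:* For $k\ge11$ the rule $\boldsymbol\delta^L$ has smaller risk than the MLE at every $\boldsymbol\theta$. More precisely, there are constants $\omega_i'\in[\omega_i,2\omega_i]$ with $\sum(\omega_i'-\omega_i)\le8$ such that, almost everywhere,

$$U\ge\sum_{i=0}^M(\omega_ic_i)^2/\omega_i'\ge\mathcal E/2. \tag{5.3}$$

*Proof:* The minimizer of (5.1) satisfies

$$\mu_j\equiv c_j-c_{j-1}=\alpha_jJ_j(\rho_j/J_j)^{q_j}>0. \tag{5.4}$$

Differentiate these equations with respect to $\rho$. The matrix multiplying $dJ$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Hence $\partial J_i/\partial\rho_j\ge0$, and (5.4) gives

$$\partial\mu_j/\partial L_j\ge-q_j\mu_j/L_j.$$

Also $J$ is homogeneous of degree one in $\rho$, so $0\le\rho_j\,\partial J_i/\partial\rho_j\le J_i$. It follows that $\|\boldsymbol\xi\|^2$ and $\|\nabla\boldsymbol\xi\|$, where $\xi_i=\hat\psi(x_i)$, are bounded by a multiple of $\max L_j^{-2}$. Each $L_j$ is the range of at least 11 observations, so (1.3) applies.

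Each of the $n_j-1$ interior points of cell $j$ contributes $\mu_j/L_j$ to the divergence. The knots contribute $\sum\partial c_j/\partial t_j=\sum\partial\mu_j/\partial L_j$. Therefore

$$\mathrm{div}\,\boldsymbol\xi\ge\sum\mu_j\rho_j.$$

Assign each interior point to the knot on its right if $\hat\psi\ge0$ there, and otherwise to the knot on its left. Since $\hat\psi$ increases, each knot receives points from only one cell, and $|\hat\psi|$ at those points is at most its value at the knot. Thus

$$\|\boldsymbol\xi\|^2\le\sum\omega_jc_j^2=\mathcal E=\sum\mu_jJ_j.$$

Using (5.4) and $y^q(1-y)\le1/2$ for $y\ge0$, $q\ge1$, we get

$$U\ge\mathcal E-2\sum\mu_j(J_j-\rho_j)\ge\mathcal E-\sum\alpha_jJ_j^2. \tag{5.5}$$

Now

$$J_j=-\sum_{i<j}\omega_ic_i=\sum_{i\ge j}\omega_ic_i. \tag{5.6}$$

Let $O_j=\{i<j\}$ if $j\le j^*$, and $O_j=\{i\ge j\}$ otherwise. Put $u_j=\sum_{O_j}\omega_i$. Then

$$J_j^2\le u_j\sum_{O_j}\omega_ic_i^2,\qquad u_j\le5d_j^3\log d_j\le2d_j^4. \tag{5.7}$$

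So (5.5) is at least $\sum(1-\zeta_i)\omega_ic_i^2$, where $\zeta_i=\sum_{j:\,i\in O_j}\alpha_ju_j$. Each depth $d\ge3$ occurs at most twice. Hence $\zeta_i<1/2$ and $\sum\zeta_i\omega_i=\sum\alpha_ju_j^2<4$. Take $\omega_i'=\omega_i/(1-\zeta_i)$. ∎

We shall also need the fact that $J$ nearly majorizes the histogram. Since $\mu_j\le J_j(\omega_{j-1}^{-1}+\omega_j^{-1})\le J_j$, equation (5.4) gives $\rho_j\le e^{10/d_j}J_j$. Hence

$$n_j/L_j\le(1+C/d_j)J_j. \tag{5.8}$$

## 6. THE SAVINGS LOSS FOR LOG-CONCAVE PRIORS

Let $G$ be any log-concave distribution. Its marginal density $f=G*\varphi$ is log-concave, so $\psi=-f'/f$ is nondecreasing.

Consider a statistician who knows $G$ and $s$, and uses a rule $x_i-\chi(x_i)$ with $\chi$ nondecreasing. Such rules include the Bayes rule, and least squares with any convex penalty $\sum\mathrm{pen}(\theta_i)$. Each regular coordinate saves $\int(2\psi\chi-\chi^2)f$. If $\sup|\chi|=\lambda$, the infimum of the savings on an outlier is $-\lambda^2$. The best choice of $\chi$ is therefore $\psi$ cut off at some $\pm\lambda$, a limited translation rule. The savings that this statistician can guarantee are

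$$H=H(G,s)=\sup_\lambda\Big\{m\int[\psi^2-(|\psi|-\lambda)_+^2]f-s\lambda^2\Big\}=\sup_\lambda\ 2\int_0^\lambda\{K(a)-as\}\,da, \tag{6.1}$$

where $K(a)=m\int(|\psi|-a)_+f$. For $s=0$ this is the Bayes savings $kI(f)$. For $G=N(0,A)$ and $s\ge1$ it is $mB\{1-2\Phi(-\lambda)\}$, in agreement with Theorem 1.

Since $f'=-\psi f$ and $\psi$ is monotone,

$$K(a)=m\max_v\{f(v)-aF(v)\}+m\max_v\{f(v)-a[1-F(v)]\}. \tag{6.2}$$

The maxima are over $[-\infty,\infty]$, and are attained at points $v_-\le v_+$. For $s\ge1$ the best $\lambda$ in (6.1) solves $K(\lambda)=\lambda s$. As $K$ is nonincreasing,

$$H\ge s\lambda^2. \tag{6.3}$$

*Theorem 4:* There is an absolute constant $C$ such that, for $k\ge11$, $2\le s\le k/2$, every log-concave $G$ and all outliers, the rule $\boldsymbol\delta^L$ satisfies

$$1-\frac{\mathrm{Sav}}{H(G,s)}\le C\Big(\frac{\log s}s\Big)^{1/3}. \tag{6.4}$$

*Proof:* Put $\eta=(\log s/s)^{1/3}$. By Theorem 3 we may assume that $s$ exceeds a large absolute constant. Since $U\ge0$, it suffices to show that $U\ge(1-C\eta)H$ with probability at least $1-C\eta$.

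*Step 1: The cells.* For every $j$,

$$n_j\le C\eta\{s+\min(r_{j-1},k-r_j)\},\qquad J_j/d_j\le\eta J_j+C\eta\sqrt{s\mathcal E}. \tag{6.5}$$

To see this, suppose first that $d_j\ge1/\eta$. The second inequality is then immediate, and the first holds because at least $cd_j^3\log d_j$ observations lie on each side of the cell. If $d_j<1/\eta$, then $n_j\le C\eta^{-2}\log s=C\eta s$. In that case (5.7) gives $J_j/d_j\le C(\mathcal E d_j\log d_j)^{1/2}\le C\eta\sqrt{s\mathcal E}$.

Put $u_j^-=\sum_{i<j}\omega_i'$ and $u_j^+=\sum_{i\ge j}\omega_i'$. Unimodality of the cell sizes gives $u_j^-\le r_{j-1}+\max_{i\le j}n_i+8$, and similarly on the right. So

$$u_j^-\le(1+C\eta)r_{j-1}+C\eta s,\qquad u_j^+\le(1+C\eta)(k-r_j)+C\eta s. \tag{6.6}$$

Call a cell *deep* if $d_j\ge s^{1/5}$. The other cells lie at the two ends, and together they hold at most $\eta s$ observations.

*Step 2: A likely event.* With probability at least $1-C\eta$, the following three statements hold.

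(i) For every $v$, at most $(1+\eta)mF(v)+\eta s$ regular observations lie below $v$, and at most $(1+\eta)m[1-F(v)]+\eta s$ lie above it.

(ii) The empirical distribution function of the regular observations is uniformly within $\eta$ of $F$.

(iii) Every deep cell has $m\{F(t_j)-F(t_{j-1})\}\le(1+10/d_j)n_j$.

For (i), Chernoff's bound shows that a violation at the $i$th regular order statistic from either end has probability at most $\exp\{-c\eta^2(i+s)\}$. Sum over $i$ and use $\eta^2s\ge s^{1/3}$. Statement (ii) follows from the Dvoretzky-Kiefer-Wolfowitz inequality, since $m\ge s$.

For (iii), transform the regular observations by $F$ into uniform variables. Cell $j$ has fewer than $n_j$ of them in its interior, and at most $Cd_j^4$ of them on its outer side. Its probability is therefore bounded by one of $Cd_j^4$ specified sums of at most $n_j$ consecutive uniform spacings. By Chernoff's bound, each such sum exceeds $(1+10/d_j)n_j/m$ with probability at most $\exp(-25n_j/d_j^2)\le d_j^{-25}$. The total over deep cells is $O(s^{-4})$.

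Assume (i)–(iii) from now on.

*Step 3: Matching a point with a cell.* Let $N_-(v)$ and $N_+(v)$ count all observations strictly below and strictly above $v$. We claim that for each finite $v$ there is a cell $j$ with

$$J_j\ge(1-C\eta)mf(v)-C\eta\sqrt{s\mathcal E},\qquad u_j^\pm\le(1+C\eta)N_\pm(v)+C\eta s. \tag{6.7}$$

By symmetry suppose $F(v)\le1/2$. By (ii) and $s\le k/2$ we have $N_-(v)\le0.8k$. So there is a first deep cell $j$ with $t_{j-1}\ge v$. Either it is the leftmost deep cell, or $t_{j-2}<v$. In both cases Step 1 gives

$$r_{j-1}\le(1+C\eta)N_-(v)+C\eta s.$$

Clearly $k-r_j\le N_+(v)$. With (6.6), this proves the second part of (6.7).

The interval $[v,t_j]$ contains at most $C\eta k$ observations, so (ii) gives $F(t_j)-F(v)\le C\eta$. The function $f\circ F^{-1}$ is concave and nonnegative. Hence for $t$ in cell $j$,

$$f(t)\ge f(v)\,\frac{1-F(t)}{1-F(v)}\ge(1-C\eta)f(v).$$

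By (iii) and (5.8), $(1-C\eta)mf(v)\le(1+C/d_j)J_j$. Now (6.5) gives the first part of (6.7).

*Step 4: Comparing the savings.* Define $\hat K(b)=\sum_i(\omega_i|c_i|-b\omega_i')_+$. Then (5.3) says

$$U\ge2\int_0^\infty\hat K(b)\,db.$$

Separating the negative and positive $c_i$ and using (5.6), we have for any cells $j$ and $l$

$$\hat K(b)\ge(J_j-bu_j^-)_++(J_l-bu_l^+)_+.$$

Fix $a>0$. Let $j$ and $l$ be the cells matched in Step 3 with the points $v_-$ and $v_+$ of (6.2), omitting the corresponding term if a point is infinite. No outlier is both below $v_-$ and above $v_+$. So (i) and (6.7) give

$$u_j^-+u_l^+\le(1+C_1\eta)\{mF(v_-)+m[1-F(v_+)]+s\},$$

where $C_1$ is taken large enough to serve in (6.7) as well. With $\vartheta=(1-C_1\eta)/(1+C_1\eta)$, we obtain

$$\hat K(\vartheta a)\ge(1-C_1\eta)\{K(a)-as\}-C\eta\sqrt{s\mathcal E}.$$

Integrate over $0<a<\lambda$, and use $s\lambda^2\le H$ and $\mathcal E\le2U$:

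$$U\ge(1-C\eta)H-C\eta\sqrt{s\lambda^2\mathcal E}\ge(1-C\eta)H-C\eta(H+U).$$

Thus $U\ge(1-C\eta)H$. ∎

*Corollary 1:* For $k\ge C$ and $1\le s\le k/2$, the rule $\boldsymbol\delta^L$ saves at least $cH(G,s)$, for every log-concave $G$ and all outliers.

*Proof:* Choose $s_0$ so that the right side of (6.4) is at most $1/2$ for $s\ge s_0$. For $s<s_0\le k/2$ use the guarantee for $s_0$ outliers. Since $K$ is nonincreasing, rescaling $a$ in (6.1) gives $H(G,s_0)\ge\{s/(4s_0)\}H(G,s)$. ∎

*Corollary 2:* Fix a log-concave density $g$ with finite Fisher information. If $k\to\infty$ and $s=o(k)$, then $\boldsymbol\delta^L$ obtains at least a fraction $1-o(1)$ of the full Bayes savings $kI(f)$. This holds uniformly over all location and scale changes of $g$ and all outliers.

*Proof:* We may increase $s$ so that $s\to\infty$, keeping $s=o(k)$. Let $\sigma$ be the scale of the prior. The score $\psi$ is a conditional expectation of the score of the prior, and also of the score of the noise. Moreover $I(f)\ge1/(1+\sigma^2\mathrm{Var}\,g)$. Using the first representation for $\sigma\ge1$ and the second for $\sigma<1$, we see that the variables $\psi^2/I(f)$ are uniformly integrable. In (6.1) take $\lambda^2=I(f)\sqrt{k/s}$. This gives $H\ge(1-o(1))kI(f)$, and Theorem 4 applies. ∎

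## 7. NO RULE DOES MUCH BETTER

*Theorem 5:* For any rule, which may depend on $s$, the supremum of $1-\mathrm{Sav}/H(G,s)$ over log-concave priors and outliers is

(a) at least 1 if $s=0$;

(b) at least $cs^{-1/3}$ if $C\le s\le k/2$.

*Proof of (a):* Let $G$ be uniform on $[-RV,RV]$, where $R\ge1$ and $1\le V\le2$. By the Cauchy-Schwarz inequality,

$$I(f)\ge f(RV)^2/\{1-F(RV)\}\ge c/R.$$

Give $V$ the density proportional to $v^k(2-v)$ on $[1,2]$. Then $\boldsymbol\theta/R$ has density

$$p(\mathbf y)\propto\{2-\max(1,\|\mathbf y\|_\infty)\}_+^2,$$

which has finite information. By Lemma 1, some $V$ gives savings at most $I(p)/R^2$, whereas $H\ge ck/R$. Let $R\to\infty$.

*Proof of (b):* We construct two priors with a flat top and steep sides which differ only at the corners. Write $y=|t|-T$, and define functions $f,g,h$ of $t$ by

$$kf=De^{-y_+},\qquad mg=De^{-y_+-100(y-0.1)_+^2},\qquad sh=kf-mg.$$

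Choose $D$ so that $h$ is a density. Direct integration gives $s/2<D<s/1.6$.

Let $b=c_0s^{-1/3}<0.1$. Obtain $f_0,g_0$ from $f,g$ by replacing $y_+$ with its chord $(y+b)/2$ on $|y|\le b$, at the right-hand corner only. Obtain $f_1,g_1$ by doing the same at the left-hand corner only. Choose $T$ so that $f_0$ integrates to 1. Since $k\ge2s$, we have $T\ge0.6$. Then $g_0$ and $g_1$ are log-concave densities, and $kf_a=mg_a+sh$.

Put $H_0=kI(f_0)=kI(f_1)$, which lies between $cs$ and $Cs$. The function $\chi=-f_a'/f_a$ is $-g_a'/g_a$ cut off at $\pm1$, and it equals $\pm1$ on the support of $h$. Hence

$$m\int(-2\chi g_a'-\chi^2g_a)-s=k\int(-2\chi f_a'-\chi^2f_a)=H_0.$$

The left side is the expression in (6.1) for the density $g_a$ and $\lambda=1$. Let $G_{a,R}$ be $g_a$ dilated by $R$. Its marginal density, scaled back, converges to $g_a$ pointwise and in $L^1$ as $R\to\infty$. So (6.2) and Fatou's lemma give

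$$\liminf_{R\to\infty}R^2H(G_{a,R},s)\ge H_0. \tag{7.1}$$

Now apply Lemma 3. We have $w\ge cs$ and $mI(g_a)+sI(h)\le Cs$, because $g_a$ is constant on the flat top and $h$ vanishes quadratically at $y=0.1$.

The densities $g_0$ and $g_1$ differ only on two intervals of length $2b$, where their log ratio is at most $b/2$ in absolute value. Their squared Hellinger distance is thus at most $Csb^3/m$, and $\Delta\le1/4$ if $c_0$ is small. On the same intervals the scores of $f_0$ and $f_1$ differ by $1/2$, so

$$k\{\bar I-I(\bar f)\}=k\int\frac{f_0f_1}{2(f_0+f_1)}\Big(\frac{f_0'}{f_0}-\frac{f_1'}{f_1}\Big)^2\ge csb.$$

For large $s$, (2.3) therefore gives

$$I(p)\le H_0-cs^{2/3}+Cs^{1/2}\le H_0(1-cs^{-1/3}).$$

By Lemma 1, for some $a$ and some outliers the savings under $G_{a,R}$ are at most $I(p)/R^2$. Comparison with (7.1) completes the proof. ∎

*Note 1:* Theorems 4 and 5 differ by the factor $(\log s)^{1/3}$. We have not determined whether it can be removed. No attempt has been made to obtain good numerical constants for $\boldsymbol\delta^N$ or $\boldsymbol\delta^L$.

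*Note 2:* The guarantees for $\boldsymbol\delta^N$ and $\boldsymbol\delta^L$ remain valid if the values of the outliers are chosen after the regular means are seen. Identity (1.3) holds given $\boldsymbol\theta$, and the probability estimates involve only the regular observations.

*Note 3:* The standard $H$ is the best guarantee among rules $x_i-\chi(x_i)$ with $\chi$ nondecreasing. When $G$ has features on the scale of the noise, nonmonotone rules may guarantee more, cf. [1, 11]. Theorem 4 makes no comparison with those. The lower bounds in Theorems 1, 2 and 5 apply to all rules.
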